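# Infinite networks: Uniqueness of minimal cost flows with random costs on ℤ^d, d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary flows on ℤ^d, d ≥ 3, with unit capacities and integer consumption which has to be met exactly. The costs carry independent noise from a class of everywhere positive densities that includes the Gaussian, and some admissible flow is assumed to stay uniformly away from the capacity bounds. We prove that for every interior value of the mean flux there is exactly one minimal cost flow. It is integral and a function of the data. When the optimal mean flux is interior, a local adjustment of prices finds this flow on all but an arbitrarily small proportion of the pipes. For such noise and d ≥ 3, the minimum weight perfect matching of a large even torus converges locally and is essentially unique.

Keywords: Minimal cost flow problem, infinite networks, local price systems, random costs, ground states.

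## 1 The main result

Consider the minimal cost flow problem in a finite network with integer data. An optimal price system fixes the flow on every pipe whose cost differs from the price difference between its ends. If the costs are independent and have densities, no cycle has cost zero, so the remaining pipes form a forest. On a forest the flow is fixed by the balance at the nodes. Hence the optimal flow is almost surely unique and integral.

Fuchssteiner and Morisse [5] extended the duality between flows and local price systems to infinite sets of consumers, with a view to dynamics and self-organisation. A later theory of flows on measurable spaces is due to Lovász [12]. Duality determines the minimal cost, but it need not determine the flow. An infinite forest may contain a doubly infinite path, along which the flow can be changed free of charge. On ℤ, for instance, the two perfect matchings have the same mean cost under independent, identically distributed weights, and no local procedure can choose between them. We ask whether an infinite network has one equilibrium flow for local forces to find.

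Results of this kind are known for related problems. Aldous [2] proved the asymptotic essential uniqueness of the random assignment. Partial matchings on trees and on other sparse graphs are treated in [4], [8], [11] and [17]. The closest result on ℤ^d is that of Krishnan and Ray [10], who show that the ground states of the disordered monomer-dimer model on tori converge to a function of the weights. Their proof creates unmatched vertices, which exact conservation forbids. For flows with costs of linear growth on random networks in ℝ^d, Gladbach, Maas and Portinale [7] construct the effective cost.

The main obstacle below is that two optimal flows might differ along one single path of positive density. The analogous possibility, a single domain wall, is the one left open by Newman and Stein [14] for the planar spin glass.

We now fix the model. Every edge of ℤ^d is an oriented pipe of capacity 1. The orientations, an integer consumption μ(x) and integrable basic costs γ⁰_e are given by a stationary ergodic environment ζ. Periodic data are included by shifting them at random. The cost of the pipe e is γ_e = γ⁰_e + X_e. (A pipe with negative cost may be read as a reversed pipe with positive cost.) We assume:

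**(A1)** The X_e are independent of each other and of ζ. They have a finite mean and a common density ρ = e^{−U}, where U ∈ C²(ℝ) and U″ ≤ C₀.

For a stationary field g on the pipes or the sites, ⟨g⟩ denotes its expected sum per site. A *flow* is a random field ν with values in [0,1], jointly stationary with the *data* (ζ,γ), whose net inflow satisfies ∂ν = μ. It may depend on further randomness. Its cost is Γ(ν) = ⟨γν⟩. Its *mean flux* J(ν) ∈ ℝ^d has as i-th component the expected net flow from 0 to the i-th unit vector. We assume:

**(A2)** There are κ > 0 and a flow ν°, depending only on ζ, with κ ≤ ν° ≤ 1 − κ.

Let σ(J) be the minimal cost among the flows with mean flux J. This is a convex function, and its domain has interior points by (A2).

**Uniqueness theorem:** *Let d ≥ 3, assume (A1) and (A2), and let J be an interior point of the domain of σ. Then there is exactly one flow ν\* with mean flux J and cost σ(J). It is a function of the data and takes only the values 0 and 1. If ν_n are [0,1]-valued fields, jointly stationary with the data, such that*

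$$\langle|\partial\nu_n-\mu|\rangle\to0,\qquad J(\nu_n)\to J,\qquad \limsup\Gamma(\nu_n)\le\sigma(J),\tag{1.1}$$

*then ⟨|ν_n − ν\*|⟩ → 0. If J minimises σ, these assertions hold without the conditions on the mean flux. The function σ is strictly convex in the interior of its domain.*

The first consequence concerns self-organisation. Write ∇f(e) for the price at the head of e minus the price at its tail, and [t] for the point of [0,1] nearest to t. Fix 0 < η ≤ 1, start with f = 0, and repeat

$$\nu:=\Big[\tfrac12+\frac{\nabla f-\gamma}{\eta}\Big],\qquad f:=f+\frac{\eta}{2d+1}\,(\mu-\partial\nu-\eta f).\tag{1.2}$$

Thus each pipe responds to its own profit, and each price to the local excess demand.

**Corollary 1** *Let d ≥ 3, assume (A1) and (A2), and let σ attain its minimum at an interior point. For every δ > 0 there is η > 0 such that, after sufficiently many rounds of (1.2), rounding ν gives the minimal cost flow on all but a proportion δ of the pipes.*

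**Corollary 2** *Let d ≥ 3, and give the edges of the torus (ℤ/2nℤ)^d independent weights with a density as in (A1). The weights and the minimum weight perfect matching M_n converge jointly in law on finite windows, and the limiting matching is a function of the weights. For every δ > 0 there is δ′ > 0 such that, for large n and with probability at least 1 − δ, every perfect matching whose weight exceeds that of M_n by at most δ′n^d differs from M_n in at most δn^d edges.*

Section 3 shows that optimal flows can differ only along one doubly infinite path. Section 4 excludes this path. Along n of its pipes the prices should fluctuate by about n^{1/2}, whereas the lattice allows only n^{1/d}. Such comparisons go back to Aizenman and Wehr [1]. The difficulty here is that the path itself depends on the costs. For d = 2 the two exponents agree, and uniqueness is not proved in that case.

## 2 Principal tools

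Letters c, C denote positive constants. From (A1) we have

$$\rho(x+v)\rho(x-v)\ge e^{-C_0v^2}\rho(x)^2.\tag{2.1}$$

Take square roots. Integration over v shows that ρ is bounded. Integration over x bounds the Hellinger distance between translates of ρ, so that ∫|ρ(x+v) − ρ(x)|dx ≤ C|v|.

We use three standard facts.

i) *Mass transport.* Under a finite translation invariant measure, a covariant rule sends and receives the same mean mass. In particular, such a rule cannot single out a finite nonempty subset of an infinite class of a covariant partition. Also, the shift along a stationary family of disjoint oriented paths preserves the law seen from a point of these paths, so the ergodic theorem applies along them.

ii) Let w be the difference of two flows which are functions of the data and have the same mean flux. Let χ be smooth with compact support, and let χ_n(e) be the value of χ(·/n) at the lower end of e. Since ∂w = 0, summation by parts gives

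$$\Big|\sum_e\chi_n(e)\,w_e\,\nabla 1_A(e)\Big|\le C|A|/n.\tag{2.2}$$

Almost surely the left side is o(n^{d−1}), uniformly over the sets A with O(n^{d−1}) boundary pipes in a box of side O(n) around the support. Indeed, the rescaled indicators are bounded in BV and hence precompact in L¹, while the rescaled field w tends weakly to zero by the ergodic theorem.

iii) If H is a k-dimensional subspace of ℝ^N and Z is a standard Gaussian vector, then E max{Z·y : y ∈ H, ‖y‖_∞ ≤ 1} ≥ ck with an absolute constant c. This follows from Urysohn's inequality and Vaaler's theorem [16] that central sections of the unit cube have volume at least 1.

**Lines.** Subtract a subgradient of σ at J from the basic costs, with signs according to the orientations. Then J minimises σ. From now on a flow is called *optimal* if it minimises Γ among all flows, and V denotes the minimum. By weak compactness, some optimal flow has mean flux J. Conditioning a flow on the data preserves its cost and its mean flux.

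A step along a pipe is *residual* for ν if the flow in the direction of the step can be increased. It costs γ_e in the direction of the pipe and −γ_e against it. We call ν *locally optimal* if no residual cycle has negative cost. Optimal flows are locally optimal, since otherwise a small amount could be sent around suitable translates of a cycle.

Almost surely no cycle has cost zero. So the pipes on which an optimal flow is fractional form a forest. This forest has no leaves, because μ is integral. Counting in large boxes shows that its mean degree is at most 2. It is therefore a union of disjoint doubly infinite paths, which we call *lines*. A similar structure appears in [3].

Orient a line, and replace ν by 1 − ν on the pipes pointing backwards. The resulting value is constant along the line. On the lines where it lies in [s, 1−s] it can be moved by a small amount in either direction, so moving it costs nothing. Letting s → 0, we see that replacing all fractional values by 1/2 gives an optimal flow again.

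Let ν\* be the optimal flow which minimises ⟨(ν − 1/2)²⟩. By strict convexity it is unique and a function of the data. Its values are 0, 1/2 and 1. Let Λ = {ν\* = 1/2} be the union of its lines. If ν is optimal, the replacement above applied to (ν + ν\*)/2 shows that

$$\nu=\nu^*\quad\text{outside }\Lambda.\tag{2.3}$$

Our task is to prove that Λ is empty.

**Prices.** The duality theorem of [5], which in our setting is also immediate from the minimax theorem, gives

$$V=\sup_f\{\langle f\mu\rangle-\langle(\nabla f-\gamma)^+\rangle\}$$

over the bounded stationary price systems f. For a maximising sequence put r_n = γ − ∇f_n. Then ⟨νr_n⁺ + (1−ν)r_n⁻⟩ → Γ(ν) − V for every flow ν. Taking ν = ν° shows that r_n is bounded in L¹. By Komlós' theorem [9], the Cesàro means of a subsequence converge almost surely to an integrable field r. Now take ν = ν\* and use Fatou's lemma. With the same sign convention as for γ, the *reduced cost* r is nonnegative on the residual steps of ν\*, vanishes on Λ, and has the same sum as γ around every cycle.

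**Lemma 1** *Almost surely any site can be reached from any other by residual steps of ν\*.*

**Proof:** Let ν be optimal with mean flux J. Since J is interior, we may mix ν° with another flow and decrease κ so as to assume J(ν°) = J. Take both flows to be functions of the data, and put w = ν° − ν.

Suppose that no residual step of ν\* leaves the nonempty set A ≠ ℤ^d. By (2.3), w carries at least κ into A through every boundary pipe. Let b(n) be the number of boundary pipes, and N(n) the number of points of A, in the box of radius n. Conservation gives κb(n) ≤ 2d(N(n) − N(n−1)). Thus b(n) = O(n^{d−1}), and the isoperimetric inequality gives N(n)^{1−1/d} ≤ C(N(n) − N(n−1)). Hence N(n) ≥ cn^d for large n.

The same holds for the complement of A. So b(n) ≥ cn^{d−1}, by the relative isoperimetric inequality. But ii), with χ ≥ 0 equal to 1 on the unit box, gives κb(n) = o(n^{d−1}). ∎

**Finite approximations.** Cut ℤ^d by the hyperplanes of a randomly shifted grid of mesh N, and impose conservation only at the sites outside these hyperplanes. Minimising Γ(ν) + (η/2)⟨(ν − 1/2)²⟩ then splits into finite problems. The solution has the form [1/2 + (∇f − γ)/η] for a suitable f.

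As N → ∞, the weak limit points of the solutions, conditioned on the data, are flows. By strong convexity the solutions therefore converge in L² to the minimiser among flows. This minimiser converges to ν\* as η → 0. We fix a diagonal sequence ν^n, with parameters η_n → 0, which converges to ν\* almost surely.

**Lemma 2** *Let S be a finite set of pipes. For almost every value of the data other than γ_S, the vector ν\*_S is almost everywhere the gradient of a concave, piecewise affine function of γ_S ∈ ℝ^S. For almost all values γ_S, γ′_S and every pipe j,*

$$|\nu^*_j(\gamma)-\nu^*_j(\gamma')|\le\sum_{e\in S}|\nu^*_e(\gamma)-\nu^*_e(\gamma')|.\tag{2.4}$$

*For ν^n this inequality holds for all values.*

**Proof:** The vector ν^n_S is the gradient of the optimal value of the finite problems meeting S, and this value is concave in γ_S. Since ρ > 0, the gradients converge Lebesgue almost everywhere. So the values, normalised at 0, converge locally uniformly to a concave function with gradient ν\*_S. This gradient takes finitely many values.

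After merging the sites on the hyperplanes into one node, the difference of two solutions ν^n is a circulation of finite support. Decompose it into cycles without cancellation. If one of these avoided S, moving the two solutions towards each other along it would strictly decrease the sum of their objectives. So every cycle meets S. This proves (2.4) for ν^n, and then for ν\*. ∎

Thus ℝ^S splits into finitely many convex polyhedra with interior, called *cells*. We take the version of ν\* which is constant on the interior of each cell.

## 3 Reduction to a single line

**Lemma 3** *Almost surely Λ contains at most one line.*

**Proof:** Suppose not. By Lemma 1 there is a closed walk, made of a simple path from x to x′ and a simple path back, which with positive probability is residual for ν\* and has x and x′ on different lines. Call a translate with this property a *contact*, and the translates of x and x′ its *terminals*. Let D₀ > 0 be the density of contacts. Fix δ > 0, and call a contact *cheap* if its cost is less than δ.

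*Every contact can be made cheap.* Let S be its set of pipes, and write ν^n = [1/2 − r^n/η_n] with r^n = γ − ∇f^n. For large n we have r^n ≥ −η_n/2 on the steps of the contact, and the sum of r^n over these steps is its cost. So along a subsequence r^n converges on these steps to some r̄ ≥ 0.

Lower the cost of each step with r̄ > 0 by slightly less than r̄. This makes the contact cheap. It does not change ν^n for large n in the subsequence, so the new costs lie in the same closed cell. Hence the conditional probability p that the contact is cheap, given ζ, ν\* and the costs outside S, is positive. Put φ = 1/p on cheap contacts and φ = 0 on the others.

*Sampling.* Orient the lines by fair coins. A bounded function which is invariant under the shift along lines can be approximated by limits of averages of local functions along the line. It is therefore unaffected by changes of finitely many costs which preserve ν\*. Hence, conditionally on the invariant functions, φ still has mean 1 on a contact. A site is a terminal of at most two contacts. By the ergodic theorem, the sum of φ over the terminals among the next k sites of a line is at most (2 + o(1))k.

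Retain each contact independently with probability min(1, βφ), and discard retained contacts which meet each other. As β → 0, the remaining contacts have density D = (D₀ + o(1))β. Their terminals cut the lines which contain them into finite segments, two of which start at each contact. By the preceding estimate, at most a proportion 1/10 + o(1) of these segments are shorter than 1/(20β). Here it matters that the two terminals of a contact lie on different lines.

Regard the contacts as vertices, and the segments of length at least 1/(20β) as edges. Cut ℤ^d into randomly shifted boxes, so large that the edges lying in one box together with their end contacts have density at least 3D/2. The cycle spaces of the resulting finite graphs have total dimension at least D/2 per site.

*Perturbation of the costs.* Let Z_e be independent standard Gaussian variables. Replace X_e by X_e + εZ_e with probability min(1, ρ(X_e + εZ_e)/ρ(X_e)), and leave it unchanged otherwise. This Metropolis step preserves ρ. Given Z_e, it is rejected with probability at most Cε|Z_e|. So the new costs γ′ have the same joint law with ζ as γ, and

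$$\langle|\gamma'-\gamma-\varepsilon Z|\rangle\le C\varepsilon^2.$$

The signed sums of Z along our edges are independent Gaussian variables of variance at least 1/(20β). By iii), the finite graphs carry circulations bounded by 1/20 whose mean Z-cost per site is at most −cD/√β. Realise them in the network, sending the net amount between two terminals along the appropriate path of their contact. We obtain a field y such that ν\* + y is a flow. Computing with reduced costs gives ⟨γy⟩ ≤ δD. The minimal cost for γ′ is again V, and ⟨Zν\*⟩ = 0. Therefore

$$0\le\langle\gamma'(\nu^*+y)\rangle-V\le\delta D-c\varepsilon D/\sqrt\beta+C\varepsilon D+C\varepsilon^2,$$

with constants independent of δ. Put ε = s√β, divide by β and let β → 0. This gives csD₀ ≤ δD₀ + Cs², which is false if first s and then δ is chosen small. ∎

From now on we suppose that Λ is not empty. By ergodicity it is then almost surely a single line, whose sites have a deterministic positive density.

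**Lemma 4** *Almost surely, for e ∈ Λ and almost every new value of γ_e, the flow ν\* changes on only finitely many pipes.*

**Proof:** As γ_e varies, ν\*_e is monotone, and by (2.4) it determines the whole flow. A *flip at e* consists of the data, with γ_e on the boundary between two cells, and of the ordered pair ν, ν′ of flows on these cells, where |ν_e − ν′_e| = 1/2. Put Π = {ν ≠ ν′}. By (2.4), |ν − ν′| = 1/2 on Π. We must show that Π is finite when ν_e = 1/2. Let Λ denote the line of ν.

Define a measure Q_e on flips by integrating over the other data and giving each flip the weight ρ(X_e). It is finite, because ρ is bounded. The measures Q_e and Q_j agree on {e, j ∈ Π}. Indeed, by Lemma 2 the corresponding boundary in the (γ_e, γ_j)-plane is orthogonal to (±1/2, ±1/2), so |dγ_e| = |dγ_j| along it. Consequently the mass transport principle holds within Π under these measures.

We claim that every cycle in Π ∪ Λ contains e. For large n choose γ_e so that ν^n_e = (ν_e + ν′_e)/2, and let ν̄ be a pointwise limit point of these solutions. By (2.4) for ν^n, the field ν̄ is everywhere within 1/4 of both ν and ν′. It is therefore fractional on Π ∪ Λ. The optimality of ν^n now shows that a cycle in this set which avoids e has cost zero, which is impossible. In particular Π ∪ Λ contains at most one cycle.

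Suppose that Π is infinite. A cycle would single out a finite nonempty subset of Π, so by i) the set Π ∪ Λ is a forest. Since ν − ν′ is a circulation, Π has no leaves, and the component of e in Π is infinite. This component meets Λ in an interval. The end pipes of the interval would again form a distinguished finite subset, so Λ ⊂ Π.

But ν\*_j can be approximated by functions of ζ and of the costs near j. So the probability that resampling γ_e changes ν\*_j tends to 0 as j → ∞. Hence Π cannot contain a set of positive density. ∎

## 4 Elimination of the last line

Orient Λ, and let ξ_i be the cost of the forward step along its pipe i. Let ν⁻ be obtained from ν\* by sending half a unit backwards along Λ. Its residual steps are those of ν\*, except for the backward steps of Λ.

A *jump* is a residual path between two different sites of Λ which uses no pipe of Λ. It goes either forwards or backwards. Its *span* I is the set of pipes of Λ between its ends. Its *slack* s is the cost of the closed walk obtained by returning along Λ, which equals the reduced cost of the jump. As a function of ξ, the slack is a constant minus Σ_I ξ_i for a forward jump, and a constant plus Σ_I ξ_i for a backward jump. After a change of ξ, the flow ν\* is still locally optimal if and only if all slacks are nonnegative.

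For i ∈ I let h(I,i) be one plus the number of pipes between i and the nearer end of I. Put

$$a_n(I,i)=\min(h(I,i),n)^{2/5}\min(|I|,n)^{1/10},\qquad m_n(i)=\min\Big(1,\ \inf\frac{s}{a_n(I,i)}\Big),$$

where the infimum is over all jumps whose span contains i. We have m_1(i) > 0, because ξ_i is almost surely interior to its cell. Summing k^{−4/5} shows that for T ⊂ I with |T| ≤ n,

$$\sum_{i\in T}a_n(I,i)^{-2}\le10,\qquad\sum_{i\in T}a_n(I,i)^{-1}\le\sqrt{10|T|}.\tag{4.1}$$

Call i *n-active* if there is a jump with h(I,i) > n and s < √(2n) m_n(i). From the definition of a_n we get

$$m_{2n}(i)\ge2^{-1/2}m_n(i),\qquad m_{2n}(i)\ge2^{-1/10}m_n(i)\ \text{ unless $i$ is $n$-active}.\tag{4.2}$$

Proportions refer to the law seen from a typical pipe of Λ. We show first that the geometry forces m_n to decrease, and then that active pipes are too rare to allow this.

**Lemma 5** *For large n, a proportion at least 1/4 of the pipes of Λ satisfy m_n ≤ Cn^{1/d−1/2}.*

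**Proof:** Suppose that a proportion greater than 3/4 satisfy m_n ≥ ε, and call these pipes good. Divide Λ, with a random offset, into intervals of n pipes. At least half of the intervals contain n/2 good pipes.

Define a function q on the sites of each such interval. It starts at 0, rises by ε/(7√n) along each of the first ⌊n/8⌋ good pipes, and falls by the same amount along each of the last ⌊n/8⌋. Multiply it by an independent random sign in each interval, and put q = 0 on the other intervals. Then |q| equals its maximum M ≥ cε√n on a proportion at least 1/8 of Λ.

A span meets at most two intervals partially. By (4.1), the values of q at the ends of a jump therefore differ by at most (2√10/7)s ≤ s. So q extends to ℤ^d by

$$q(z)=\min\big(M,\ \inf\{q(x)+r(P)\}\big),$$

where P runs over the residual paths from a site x ∈ Λ to z which use no pipe of Λ. This stationary function is bounded. It increases by at most r along each residual step outside Λ, and |∇q| ≤ 1 on Λ.

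Now ⟨(ν° − ν\*)∇q⟩ = 0. Outside Λ the field ν° − ν\* points in the residual direction and has size at least κ. Hence the bound on the increases of q also bounds its decreases, and ⟨|∇q|⟩ ≤ C independently of n and ε. It follows that E|q(z) − q(0)| ≤ C‖z‖₁.

Choose z uniformly in a box of side Cn^{1/d} around 0. For large C this box contains 2n + 2 sites of Λ with probability tending to 1. So with probability at least c we have |q(0)| = M, while z lies on Λ in another interval. The independence of the signs gives cM ≤ Cn^{1/d}. ∎

The next lemma allows us to recover Λ after certain changes of the costs which remove a piece of it. A path is called *geodesic* if each of its finite parts is a cheapest residual path of ν⁻ between its ends. Almost surely there is at most one geodesic between two sites. The line Λ is geodesic, because ν\* is locally optimal.

A *route through x* is a doubly infinite residual walk of ν⁻ which passes through x, agrees with the oriented line outside a finite part, and is geodesic both before x and after x. For each orientation of Λ there is at most one route through x. Call x *k-stranded* if one of its routes contains at least k pipes outside Λ. Since a route contains only finitely many such pipes,

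$$\mathbb P(0\text{ is $k$-stranded})\to0\qquad(k\to\infty).\tag{4.3}$$

**Lemma 6** *Let x be a site of a finite interval W ⊂ Λ. Let v ≥ 0 be supported on W, and let v_l, v_r be its parts before and after x. Assume that all slacks are nonnegative both for ξ + v_l and for ξ + v_r. Then, for the costs ξ + v, the old line is a route through x, and the old ν⁻ is the flow ν⁻ belonging to this route. If some slack is negative for ξ + v, and only jumps with |I| ≥ k have negative slack, then x is k-stranded for these costs.*

*This holds for almost all data outside W, provided that ξ and ξ + v avoid a Lebesgue null set of ℝ^W.*

**Proof:** Raising forward costs keeps ν⁻ locally optimal. We claim that the new flow ν\* is ν⁻ plus half a unit along a simple path Λ′, which agrees with Λ outside a finite part. This depends only on the cells of ξ and ξ + v. So we may perturb these vectors and raise the costs one at a time through generic values.

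If the pipe being raised has already left the line, it carries the least possible forward flow, and nothing changes by Lemma 2. Otherwise Lemma 4 shows that the change is finite. Twice the difference between the new flow and ν⁻ is then an integral circulation which equals Λ outside a finite set. It contains no directed cycle, since the local optimality of both flows would give such a cycle cost zero. So it is a single simple path. This proves the claim, and ν⁻ is recovered by sending half a unit backwards along Λ′.

The line Λ is geodesic for ξ + v_l. Adding v_r does not change the cost of its left half and makes no competitor cheaper. So the left half is geodesic for ξ + v, and likewise the right half. Thus Λ is the route through x.

If some slack is negative, then Λ′ ≠ Λ. By the uniqueness of geodesics, Λ′ follows the left half of Λ up to its last visit there, and follows the right half from its first visit there. In between it makes one jump, of negative slack. The span of this jump lies outside Λ′. ∎

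In the following proof we deform the costs by two opposite maps, which depend on the configuration and whose Jacobians nearly cancel. This device is due to Richthammer [15] and was developed for random surfaces by Miłoś and Peled [13]. Their maps preserve the constraints. Ours are designed to violate one, and Lemma 6 keeps the multiplicity bounded.

**Lemma 7** *The proportion of n-active pipes tends to 0 as n → ∞ through the powers of 2.*

**Proof:** Suppose that it is at least c₀ > 0 for infinitely many n. Put A = 48/c₀. Choose a negative power η of 2 with A√(10η) ≤ 1/10. Then choose a power Q of 2 with Q ≥ 64/(c₀η) and 2/√Q < c₀/24. All constants below may depend on these numbers, but not on n. Call a jump *short* if |I| ≤ ηn, and *long* otherwise.

*Choice of an interval.* A proportion at least c₀/2 of the intervals W of n pipes contain c₀n/2 active pipes. For such a W, take the least value of m_n on its active pipes and round it down to an integer power ε of 2. Call i *good* if m_n(i) ≥ ε. Then W contains at least c₀n/2 good pipes, and it lies in the span of a jump with s ≤ 3ε√n.

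Divide W into Q equal *sections*, and group these into blocks of ηn/4 pipes. In each block take the sections which contain a good pipe, except the first two and the last two of them. Let G be the union of the sections taken. At most 16n/(ηQ) good pipes are lost, so G contains at least c₀n/4 good pipes.

A long span which meets G extends past an end of the block in which it meets G. It therefore contains a good pipe i of that block with h(I,i) ≥ n/Q. Hence

$$s\ge\varepsilon\sqrt{n/Q}\qquad\text{for every long jump whose span meets }G.\tag{4.4}$$

For i ∈ G put

$$u_i=\min\Big(\varepsilon,\ \inf\frac{s}{a_n(I,i)}\Big),$$

where the infimum is now over the short jumps whose span contains i. Put u_i = 0 outside G. Then u_i = ε on the good pipes of G. For an interval K of sections let

$$\Psi(K)=\sup_{\text{long jumps}}\ \frac1{s\sqrt n}\sum_{i\in I\cap K}u_i.$$

We have Ψ(W) ≥ c₀/12. By (4.4), Ψ(K) ≤ √Q always, and Ψ(K) ≤ 2/√Q if K has at most two sections.

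Choose K to maximise Ψ(K)2^{−#K/Q}, where #K is the number of its sections. Then Ψ(K) ≥ c₀/24, so #K ≥ 3. Every proper subinterval K′ of sections satisfies Ψ(K′) ≤ 2^{−1/Q}Ψ(K). Choose an integer power t of 2^{1/(3Q)} with

$$2^{1/(3Q)}<t\Psi(K)\le2^{2/(3Q)}.$$

Then 1/√Q ≤ t ≤ A. Put v = t n^{−1/2} u 1_K.

*Effect of the deformation.* By (4.1), every short jump satisfies

$$\sum_{i\in I}v_i\le s/10.\tag{4.5}$$

Let x be a site in a section of K other than the first and the last. There are at least n/Q such sites. The parts v_l and v_r of v before and after x are supported on proper subintervals of sections of K. So all slacks are nonnegative for ξ ± v_l and for ξ ± v_r. Thus Lemma 6 applies to ξ + v, and after reversing the orientation also to ξ − v.

On the other hand, some long jump has Σ_I v_i > 2^{1/(3Q)}s. Orient Λ so that this jump goes forwards. Then x is ηn-stranded for ξ + v.

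Let s_min(ξ) be the infimum of the slacks of the long forward jumps whose span meets G ∩ K. We have Σv_i ≤ Aε√n. Together with (4.4) and the jump just chosen, this gives

$$c\,\varepsilon\sqrt n\le|s_{\min}(\xi\pm v)|\le C\varepsilon\sqrt n.\tag{4.6}$$

*Bounded multiplicity.* By the invariance under the shift along Λ, there is an offset k_n such that the following has probability at least c: the origin lies on Λ and is such a site x for the interval W which begins k_n pipes before it, for one of the two orientations. There are boundedly many possibilities for t and for the positions of G and K in W. Fixing them, we obtain an event E with ℙ(E) ≥ c.

Partition E into events E_π according to π = (W, ε), where W is regarded as an oriented lattice path. Fix π and the data outside W. Then E_π lies in the one cell of ℝ^W on which ν\*_W = 1/2. On this cell the set of jumps is fixed, and the formulas above define maps T_±(ξ) = ξ ± v(ξ). Inequality (4.5) holds throughout the cell.

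Let E_π^± be the images of E_π. For almost all data in either image, Lemma 6 shows that the old line is one of the at most two routes through 0. This route determines the old flow, the interval W and the function s_min. Then (4.6) leaves boundedly many values for ε. Therefore, almost everywhere,

$$\sum_\pi1_{E_\pi^-}\le C,\qquad\sum_\pi1_{E_\pi^+}\le C\,1_{\{0\text{ is $\eta n$-stranded}\}}.\tag{4.7}$$

The null sets in Lemma 6 do no harm, because the maps T_± are piecewise affine and, as we now show, injective.

*Injectivity.* Suppose that T_+(ξ) = T_+(ξ′) for two interior points of the cell. Let b be the maximum of |v_i(ξ) − v_i(ξ′)|/v_i(ξ) over G ∩ K. Then |ξ_i − ξ′_i| ≤ bv_i(ξ). By (4.5), the slacks of the short jumps at ξ′ differ from those at ξ by a relative amount of at most b/10. The same then holds for the v_i. So b ≤ b/10, and ξ = ξ′. The argument for T_− is the same.

*Jacobians.* At a point of differentiability consider the matrix B_{ij} = v_j(∂v_i/∂ξ_j)/v_i, indexed by G ∩ K. It has the same nonzero eigenvalues as the derivative of v. Each of its nonzero rows has the entries ±v_j/s, j ∈ I, for one short jump, and these are bounded by An^{−1/2}/a_n(I,j).

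By (4.5), all eigenvalues λ satisfy |λ| ≤ 1/10. By (4.1), Σ|λ|² ≤ ΣB_{ij}² ≤ 10A². Hence

$$|\det DT_+\,\det DT_-|=\prod|1-\lambda^2|\ge e^{-20A^2}.$$

Moreover Σv_i² ≤ A². So (2.1), the Cauchy–Schwarz inequality and a change of variables give

$$\mathbb P(E_\pi)\le C\sqrt{\mathbb P(E_\pi^+)\,\mathbb P(E_\pi^-)}.$$

Summing over π and using (4.7), we obtain

$$c\le\mathbb P(E)\le C\,\mathbb P(0\text{ is $\eta n$-stranded})^{1/2}.$$

This contradicts (4.3). ∎

## 5 Determination of the minimal cost flow

**Proof of the theorem:** Suppose that Λ is not empty. Choose c > 0 such that m_1 ≥ c on a proportion 7/8 of its pipes. Since d ≥ 3, Lemma 5 shows that for large N a proportion 1/8 satisfy both m_1 ≥ c and m_{2^N} ≤ C2^{−N/6}. By (4.2), each of these pipes is 2^k-active for at least

$$\frac{1/6-1/10}{1/2-1/10}\,N-O(1)=\frac N6-O(1)$$

values of k < N. This contradicts Lemma 7.

So Λ is empty. By (2.3), ν\* is the only optimal flow, and it is integral. In particular its mean flux is J. Thus a supporting affine function of σ at an interior point touches σ only at that point, which proves strict convexity.

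Let ν_n satisfy (1.1). Every weak limit point of the conditional expectations of ν_n given the data is an optimal flow, and hence equals ν\*. Since ν\* takes only the values 0 and 1, the quantity |ν_n − ν\*| is an affine function of ν_n. So its mean tends to 0.

If J minimises σ, we may take the subgradient 0 in Section 2. The conditions on the mean flux are then not used. ∎

**Proof of Corollary 1:** The map (1.2) on prices is monotone. Adding a constant to f adds 1 − η²/(2d+1) times that constant to its image. It is therefore a contraction in the supremum norm. Its fixed point satisfies ηf = μ − ∂ν, so the corresponding ν minimises

$$\Gamma(\nu)+\frac\eta2\big\langle(\nu-\tfrac12)^2\big\rangle+\frac1{2\eta}\big\langle(\mu-\partial\nu)^2\big\rangle$$

among the stationary [0,1]-valued fields. Comparison with ν\* gives Γ(ν) ≤ V + Cη and ⟨(μ − ∂ν)²⟩ ≤ Cη. Now apply the theorem as η → 0. ∎

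**Proof of Corollary 2:** Orient the edges from one parity class to the other, the class being chosen at random, and put μ = −1 at the tails and μ = 1 at the heads. Integral flows are perfect matchings. The flow ν° = 1/(2d) satisfies (A2) and has mean flux 0. By reflection symmetry, 0 minimises σ. The theorem gives a unique optimal matching ν\*, which by uniqueness does not depend on the choice of the class.

We show that the mean weight of M_n per site has upper limit at most V. Identify the torus with the box of side 2n around 0, and put w = ν\* − ν°. Let χ be smooth and supported in the open unit box, with 0 ≤ χ ≤ 1 − δ, and with χ = 1 − δ outside a set of volume δ. The field ν° + χ_n w stays at distance at least δ/(2d) from 0 and 1.

Its excess inflow into a set A is the sum in (2.2). This is o(1) times the number b(A) of boundary edges of A, uniformly in A. To see this we may assume that A contains at most half of the torus, so that b(A) ≥ c|A|^{1−1/d}. If |A|/n^d is small or b(A)/n^{d−1} is large, we use (2.2). Otherwise we use the second assertion of ii).

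By Gale's theorem [6], an imbalance can be removed with at most ε on each edge, in either direction, if its sum over every set A is at most εb(A) in absolute value. So a correction of size o(1) turns our field into a fractional perfect matching of the torus. Its weight per site is at most V + Cδ + o(1). Since the torus is bipartite, M_n weighs no more. By uniform integrability the bound passes to the expectations, and δ is arbitrary.

Now let M′_n be any perfect matchings whose weight exceeds that of M_n by o(n^d). Seen from a uniformly chosen site, the weights, M_n and M′_n have joint limits in law along subsequences. Both limiting matchings are stationary flows of cost at most V, so both equal ν\*. This proves the convergence of M_n. It also shows that M_n and M′_n differ in o(n^d) edges on average, which gives the second assertion. ∎
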